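# OPTIMAL STATIONARY POLICIES FOR ARBITRARY BOUNDED REWARDS IN COMMUNICATING MARKOV DECISION PROCESSES: THE LYAPUNOV CONDITION AND ITS EXACT REPLACEMENT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a Markov decision process (MDP) with denumerable state space, compact action sets and the long-run expected average reward criterion. Hordijk [11] showed that his Lyapunov function condition (LFC) yields an optimal stationary policy for every continuous and bounded reward. Cavazos-Cadena [3] added that, in a communicating model satisfying LFC, value iteration finds the optimal average reward and, after Cesàro averaging, a solution of the optimality equation and an optimal policy. He also singled out LFC as the least restrictive hypothesis then known to work for *arbitrary* bounded rewards. This raises two problems:

(i) To decide when LFC is necessary,

and

(ii) To find a condition on the transition law that holds exactly when, for every continuous and bounded reward, the finite-horizon average values converge and a stationary policy is optimal.

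The standard sufficient conditions fall into two families. The first involves only the transition law and includes the simultaneous Doeblin condition, LFC and tightness of the invariant distributions [1, 5, 11]. Each of these forces every stationary policy to have an invariant distribution. The second family restricts the reward as well, through near-monotonicity or bounds on discounted relative values [1, 7, 14].

The closest converse results start from other properties. Ten stability conditions, LFC among them, are shown to be equivalent in [5]. Necessary conditions for *bounded* solutions of the optimality equation are given in [2], and Lyapunov certificates are shown in [13] to be complete for uncontrolled positive recurrent chains. The convergence criterion for value iteration in [4] takes LFC as a hypothesis.

Problems (i) and (ii) are solved below for communicating models with a continuous transition law (Assumptions (2.1) and (2.2)).

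The main result, Theorem (2.1), answers (ii) with an *escape condition*. Occupation measures may lose mass to infinity, provided that the lost part can be approximated, after taking convex combinations, by invariant measures. The optimal stationary policy may be randomized and null recurrent. It can be taken deterministic when the action sets are finite and every stationary policy is irreducible. The escape condition is strictly weaker than LFC. It covers clearing systems, and for a class of single-server queues it says precisely that no policy makes the mean queue length grow linearly.

Two further results concern models in which every stationary policy is irreducible. Theorem (2.2) answers (i). For bounded rewards, LFC holds exactly when each of them has a *positive recurrent* optimal stationary policy. For rewards dominated by a weight tending to infinity, the converse of Hordijk's theorem needs no recurrence hypothesis. Theorem (2.3) shows that under the escape condition the Cesàro convergence of the relative values in [3] persists for generic bounded rewards.

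Section 2 describes the model and states the theorems. Sections 3 and 4 supply the tools, and the proofs occupy Sections 5 and 6. Section 7 verifies the escape condition for several classes of models, and Section 8 comments on the scope of the results.

## 2. Decision model and main results

The state space $S$ is denumerable, the metric space $A(x)\ne\emptyset$ is the set of actions at $x$, and $p$ is the transition law. Put $\mathbb K:=\{(x,a)\mid x\in S,\ a\in A(x)\}$. Fix a state $z$ and finite sets $S_1\subset S_2\subset\cdots$ with union $S$ and $z\in S_1$. The state-action process is $\{(X_t,A_t)\}$, and $T:=\min\{t>0\mid X_t=z\}$.

ASSUMPTION (2.1). *Each $A(x)$ is compact, and each mapping $a\mapsto p(y|x,a)$ is continuous.*

The reward ranges over the Banach space $\mathcal R$ of bounded functions on $\mathbb K$ that are continuous in the action, with the supremum norm.

**Control Policies.** A policy $\pi$ may be randomized and history dependent. Its law from the initial state $x$ is $P_x^\pi$, with expectation $E_x^\pi$. The randomized stationary policies form the class $\Phi$, which contains the compact space $\mathbb F:=\prod_xA(x)$ of deterministic ones. A policy in $\Phi$ is *stable* if its Markov chain has an invariant probability distribution. Let
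$$m(x,y):=\inf_\pi E_x^\pi\big[\min\{t\ge0\mid X_t=y\}\big].$$

ASSUMPTION (2.2). *At least one of the following holds.*

*(i) The chain of every $f\in\mathbb F$ is irreducible.*

*(ii) $m(x,y)<\infty$ for all $x,y\in S$.*

The first alternative is the one used in [3]. The second allows policies with many closed classes.

**Performance Index.** Define
$$J_n(x,\pi,r):=E_x^\pi\sum_{t=0}^{n-1}r(X_t,A_t),\qquad J(x,\pi,r):=\limsup_n\frac{J_n(x,\pi,r)}n,$$
and $J(x,r):=\sup_\pi J(x,\pi,r)$. A policy is *optimal* if it attains $J(x,r)$ at every $x$.

**Value Iteration.** Starting from $V_0=0$, the recursion
$$V_{n+1}(x)=\max_{a\in A(x)}\Big[r(x,a)+\sum_yp(y|x,a)V_n(y)\Big]\tag{2.1}$$
produces $V_n(x)=\max_\pi J_n(x,\pi,r)$. As in [3], up to a shift of the index, set
$$g_n(r):=\frac{V_n(z)}n,\qquad Q_n(x):=\frac1n\sum_{k=1}^n\big[V_k(x)-V_k(z)\big].$$

**Occupation Measures.** For a measure $\mu$ on $\mathbb K$, write $\mu(r)$ for the integral of $r$ and $|\mu|$ for the total mass. For $F\subset S$, $\mu(F)$ is the mass of the pairs whose state lies in $F$. The total variation norm is $\|\cdot\|_1$.

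A sequence $\mu_k$ converges *locally* to $\mu$ if $\mu_k(r1_F)\to\mu(r1_F)$ for all $r\in\mathcal R$ and all finite $F$. In this topology the measures of mass at most one form a compact metrizable set.

Let $M_n$ be the set of probability measures $r\mapsto J_n(z,\pi,r)/n$, with $\pi$ arbitrary. A finite nonnegative measure $\nu$ is *invariant* if
$$\nu(y)=\int p(y|x,a)\,d\nu(x,a),\qquad y\in S.$$
The invariant measures, zero included, form a convex cone $\mathcal I$, and those of mass one form the set $\mathcal I_1$. Put
$$\gamma(r):=\sup_{\nu\in\mathcal I_1}\nu(r).$$

DEFINITION (2.1). *The transition law satisfies the escape condition (EC) if, whenever $\mu_k\in M_{n_k}$, $n_k\to\infty$ and $\mu_k\to\mu$ locally, the zero measure belongs to the closure of*
$$\operatorname{conv}\{\mu_k-\mu\mid k\ge1\}-\mathcal I$$
*in the weak topology induced by $\mathcal R$.*

The difference $\mu_k-\mu$ represents the mass that escapes to infinity. With finite action sets, EC says that the convex hull of these differences is at $\ell^1$-distance zero from $\mathcal I$. It holds trivially when no mass can escape.

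**Lyapunov Condition.** Given $w:S\to[1,\infty)$, condition LFC($w$) requires a function $l:S\to[0,\infty)$ such that

(L1) $w(x)+\sum_{y\ne z}p(y|x,a)l(y)\le l(x)$ on $\mathbb K$;

(L2) the sum in (L1) is continuous in $a$;

(L3) $E_x^f[l(X_n);\,T>n]\to0$ for all $x\in S$ and $f\in\mathbb F$.

The condition used in [3] is LFC(1). Hordijk's theorem [11, Ch. 5] gives the following under Assumption (2.1) and LFC($w$): every $f\in\mathbb F$ is stable, and every continuous reward with $|r|\le w$ has a finite optimal average reward and an optimal policy in $\mathbb F$.

**MAIN RESULTS.**

THEOREM (2.1). *Under Assumptions (2.1) and (2.2), the following are equivalent.*

*(a) EC holds.*

*(b) For every $r\in\mathcal R$, the sequence $g_n(r)$ converges and some $\varphi\in\Phi$ is optimal.*

*(c) For every $r\in\mathcal R$ there is an optimal $\varphi\in\Phi$ such that $J_n(x,\varphi,r)/n$ converges for all $x$.*

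*In this case $\lim_ng_n(r)=J(x,r)=\gamma(r)$ for all $x$ and $r$. If Assumption (2.2)(i) holds and the action sets are finite, then (a)–(c) are also equivalent to:*

*(d) For every $r\in\mathcal R$, the sequence $g_n(r)$ converges and some $f\in\mathbb F$ is optimal.*

THEOREM (2.2). *Let Assumptions (2.1) and (2.2)(i) hold, and let $w:S\to[1,\infty)$. The following are equivalent.*

*(a) LFC($w$) holds.*

*(b) For every $r:S\to\mathbb R$ with $0\le r\le w$, $J(z,r)$ is finite and some stable $\varphi\in\Phi$ is optimal.*

*If $\{x\mid w(x)\le c\}$ is finite for every $c$, the word "stable" can be deleted.*

THEOREM (2.3). *Let Assumptions (2.1) and (2.2)(i) hold, and suppose that $g_n(r)$ converges for every $r\in\mathcal R$, as it does under EC. There is a dense $G_\delta$ subset of $\mathcal R$ whose members $r$ have the following properties, where $g:=\gamma(r)$.*

*(i) Some stable $f\in\mathbb F$ is optimal, and for every $x$,*
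$$Q_n(x)\to h(x):=E_x^f\sum_{t<T}\big[r(X_t,A_t)-g\big].$$

*(ii) Suppose also that each state has finitely many possible successors. Then*
$$g+h(x)=\max_{a\in A(x)}\Big[r(x,a)+\sum_yp(y|x,a)h(y)\Big],\qquad x\in S.\tag{2.2}$$
*If $f_n(x)$ maximizes $r(x,a)+\sum_yp(y|x,a)Q_n(y)$ for every $x$, then all limit points of $\{f_n\}$ are optimal.*

## 3. Preliminaries

Assumptions (2.1) and (2.2) are in force from now on.

A measure $\nu$ with finite state masses determines a policy $\varphi_\nu\in\Phi$, which chooses the action at $x$ according to its conditional law under $\nu$ whenever $\nu(x)>0$. If $\nu\in\mathcal I$, its state marginal is invariant for $\varphi_\nu$.

Conversely, an irreducible stable $\varphi$ has a unique invariant state-action law $\nu_\varphi\in\mathcal I_1$, to which its occupation measures converge in norm. If $T_F$ is the first positive time in a nonempty set $F$, Kac's formula reads
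$$\nu_\varphi(u)=\sum_{x\in F}\nu_\varphi(x)\,E_x^\varphi\sum_{t<T_F}u(X_t,A_t)\tag{3.1}$$
for bounded or nonnegative $u$. Under an unstable $\varphi$, the expected fraction of time spent in any finite set tends to zero.

Under Assumption (2.2)(i), every $\varphi\in\Phi$ is irreducible. Indeed, choose $f(x)$ in the support of $\varphi(\cdot|x)$. By continuity, each transition possible under $f$ is possible under $\varphi$.

LEMMA (3.1). *(i) Given $x$, $n$ and $\varepsilon>0$, there is a finite $F$ such that $P_x^\pi[X_0,\dots,X_n\in F]>1-\varepsilon$ for all $\pi$.*

*(ii) Suppose that $\varphi_k(\cdot|y)\to\varphi(\cdot|y)$ weakly for all $y$ in a set that contains $x$ and is closed under $\varphi$. Then, from $x$, the laws of $(X_0,\dots,X_n)$ converge in norm and $J_n(x,\varphi_k,r)\to J_n(x,\varphi,r)$ for $r\in\mathcal R$. If the policies converge in norm at each state, so do the laws of the state-action paths of length $n$.*

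*(iii) Local limits of sequences $\mu_k\in M_{n_k}$ with $n_k\to\infty$, and of bounded sequences in $\mathcal I$, belong to $\mathcal I$.*

*(iv) Let $\sigma$ be a stopping time with $E_x^\pi\sigma<\infty$ and $X_\sigma=x$ almost surely. Then the measure $\lambda(u):=E_x^\pi\sum_{t<\sigma}u(X_t,A_t)$ is invariant.*

*Proof.* By Dini's theorem, $\sup_ap(S\setminus S_j|y,a)\to0$ for each $y$, and (i) follows by induction. In (ii), the probability of each state path that is possible under $\varphi$ converges, and Scheffé's lemma applies.

In (iii), the two sides of the invariance equation for $\mu_k$ differ by at most $1/n_k$, or not at all. Fatou's lemma gives $\mu(y)\ge\int p(y|\cdot)\,d\mu$ for the limit $\mu$. Both sides sum to $|\mu|<\infty$, so equality holds.

In (iv), the numbers of visits to $y$ during $0,\dots,\sigma-1$ and during $1,\dots,\sigma$ coincide. Their expectations are $\lambda(y)$ and $\int p(y|\cdot)\,d\lambda$. ∎

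A pair $(\pi,\sigma)$ as in (iv) will be called a *tour*. If $\gamma(r)\le0$, every tour has nonpositive expected reward.

LEMMA (3.2). *Assumption (2.2)(ii) holds if and only if $\mathcal I_1\neq\emptyset$. In that case:*

*(i) The measures $\nu_\varphi$, with $\varphi$ irreducible and stable, are norm dense in $\mathcal I_1$.*

*(ii) For all $x$ and $r\in\mathcal R$, the sequence $V_n(x)-V_n(z)$ is bounded, and*
$$\gamma(r)\le\liminf_ng_n(r),\qquad J(x,r)=\limsup_ng_n(r).$$

*Proof.* Under Assumption (2.2)(ii), choose for each $y\ne z$ a tour from $z$ through $y$. Adding their measures with suitable positive weights gives $\nu^\circ\in\mathcal I_1$ whose policy $\varphi^\circ$ is irreducible. Under Assumption (2.2)(i), any $\nu^\circ\in\mathcal I_1$ has this property, and positive recurrence of $\varphi^\circ$ gives Assumption (2.2)(ii). The measures $(1-\varepsilon)\nu+\varepsilon\nu^\circ$ prove (i), and hence the first inequality in (ii).

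Travelling from $x$ to $y$ and then using an optimal $n$-step policy shows that $V_n(x)\ge V_n(y)-2\|r\|m(x,y)$. Thus $V_n(x)-V_n(z)$ is bounded, and $J(x,r)\le\limsup g_n(r)$.

For the reverse inequality, choose $0=n_0<n_1<\cdots$ inductively. During $[n_{i-1},n_i)$, use $\varphi^\circ$ until the time $\sigma_i$ at which $z$ is reached, and then start a policy that is optimal for horizon $n_i$. The resulting policy $\pi$ satisfies
$$J_{n_i}(x,\pi,r)\ge V_{n_i}(z)-2\|r\|\,E[\sigma_i\wedge n_i].$$
Since $\varphi^\circ$ reaches $z$ almost surely, $n_i$ can be chosen with $E[\sigma_i\wedge n_i]\le n_i/i$ and $g_{n_i}(r)\ge\limsup g_n(r)-1/i$. ∎

The next proof adapts the classical gliding hump argument for Schur's theorem on $\ell^1$.

LEMMA (3.3). *If $g(r):=\lim g_n(r)$ exists for every $r\in\mathcal R$, then $\mathcal I_1\ne\emptyset$ and $g(r)=J(x,r)=\gamma(r)$.*

*Proof.* It suffices to consider $0\le r\le1$. Let $\beta:=\sup_Fg(r1_F)$, over finite $F$. The first step is to prove that $g(r)\le\beta$.

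Take $\mu_k\in M_{n_k}$, $n_k\to\infty$, with $\mu_k(r)\to g(r)$ and with a local limit $\mu$. Given $\varepsilon>0$, choose a finite $F_0$ with $\mu(S\setminus F_0)<\varepsilon$. For every finite $B$ disjoint from $F_0$,
$$g(r1_{S\setminus B})\ge\lim_k[\mu_k(r)-\mu_k(B)]>g(r)-\varepsilon.\tag{3.2}$$

Now construct increasing finite sets $F_i\supset S_i$ and increasing integers $N_i$, and put
$$D:=F_0\cup\bigcup_{i\ge2\text{ even}}(F_i\setminus F_{i-1}).$$
Given $F_0,\dots,F_{i-1}$, let $r_i$ equal $r1_D$ on $F_{i-1}$. Outside $F_{i-1}$, let it equal $0$ for odd $i$ and $r$ for even $i$. Then $g(r_i)\le\beta$ for odd $i$, while (3.2) gives $g(r_i)>g(r)-\varepsilon$ for even $i$. Choose $N_i$ with $|g_{N_i}(r_i)-g(r_i)|<\varepsilon$. By Lemma (3.1)(i), choose $F_i$ having mass greater than $1-\varepsilon$ under every member of $M_{N_i}$.

As $r_i=r1_D$ on $F_i$, it follows that $|g_{N_i}(r1_D)-g(r_i)|<2\varepsilon$. Convergence of $g_n(r1_D)$ forces $g(r)-3\varepsilon\le\beta+2\varepsilon$. Hence $g(r)\le\beta$.

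For finite $F$, Lemma (3.1)(iii) gives $g(r1_F)=\nu(r1_F)$ for some $\nu\in\mathcal I$ with $|\nu|\le1$. Taking $r=1$ shows that $\mathcal I_1\ne\emptyset$, and in general $\beta\le\gamma(r)$. Lemma (3.2) finishes the proof. ∎

The necessity arguments use Simons' inequality [15], which is closely related to James' theorem on weak compactness [12]. It states the following. *Let $\{u_j\}$ be a uniformly bounded sequence of real functions on a nonempty set $B$. Suppose that $\sum_jc_ju_j$ attains its supremum on $B$ whenever $c_j\ge0$ and $\sum_jc_j=1$. Then*
$$\inf_{u\in\operatorname{conv}\{u_j\}}\ \sup_Bu\le\sup_{b\in B}\ \limsup_ju_j(b).$$

Let $\Theta_i$ be the set of functions $\theta=\sum_{j\ge i}c_j1_{S\setminus S_j}$ with $c_j\ge0$ and $\sum_jc_j=1$. Each takes values in $[0,1]$, vanishes on $S_i$ and tends to one at infinity.

LEMMA (3.4). *Suppose that $\mathcal I_1\ne\emptyset$ and that the measurable function $u$ satisfies $\gamma(|u|)<\infty$. If the supremum $\gamma(\theta u)$ is attained for every $\theta\in\Theta_i$, then for each $\varepsilon>0$ some $\theta\in\Theta_i$ with finitely many nonzero coefficients has $\gamma(\theta u)<\varepsilon$.*

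*Proof.* Apply Simons' inequality on $B=\mathcal I_1$ to $u_j(\nu):=\nu(u1_{S\setminus S_j})$, $j\ge i$. These functions tend to zero pointwise. ∎

## 4. Construction of stationary policies

Throughout this section $\mathcal I_1\neq\emptyset$. A sequence $\{\nu_k\}\subset\mathcal I_1$ is *maximizing* for $r$ if $\nu_k(r)\to\gamma(r)$. Call $r\in\mathcal R$ *regular* if every local limit $\nu$ of a maximizing sequence satisfies
$$\nu(r)=\gamma(r)|\nu|.$$

The limit $\nu=0$ is allowed, and the first lemma shows that such a total loss of mass does not prevent attainment. An example of Derman [6] already shows that randomization can exploit a slow passage to infinity.

LEMMA (4.1). *Let $r\in\mathcal R$, and suppose that $\nu_k\in\mathcal I_1$, $\nu_k\to0$ locally and $\nu_k(r)\to c$. Then some irreducible null recurrent $\varphi\in\Phi$ satisfies $J_n(x,\varphi,r)/n\to c$ for all $x$.*

*Proof.* Assume that $c=0$ and, by Lemma (3.2)(i), that each $\nu_k$ comes from an irreducible stable policy. For a measure $\Lambda$ with $0<\Lambda(x)<\infty$ at all states, define
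$$\Lambda^{[n]}(u):=\Lambda(z)\,E_z^{\varphi_\Lambda}\sum_{t<T\wedge n}u(X_t,A_t).$$
These measures increase with $n$.

Choose indices $1=k_1<k_2<\cdots$ inductively. Given $k_1,\dots,k_j$, put $\Lambda_j:=\nu_{k_1}+\dots+\nu_{k_j}$, an invariant measure of mass $j$. By (3.1), $\Lambda_j^{[n]}\uparrow\Lambda_j$. With $n_0:=0$, pick $n_j>\max\{n_{j-1},j^2\}$ such that
$$\|\Lambda_j^{[n_j]}-\Lambda_j\|_1\le1.$$
By Lemma (3.1)(ii), there are a finite $F_j\supset S_j$ and $\eta_j>0$ such that
$$\Lambda\ge\Lambda_j,\quad(\Lambda-\Lambda_j)(F_j)\le\eta_j\quad\Longrightarrow\quad\|\Lambda^{[n_j]}-\Lambda_j^{[n_j]}\|_1\le1.$$
Now take $k_{j+1}$ so large that $\nu_{k_{j+1}}(F_i)\le2^{-j}\eta_i$ for all $i\le j$.

Set $\Lambda:=\sum_j\nu_{k_j}$. Then $(\Lambda-\Lambda_j)(F_j)\le\eta_j$, so $\Lambda$ is finite at each state. The policy $\varphi:=\varphi_\Lambda$ is irreducible, and
$$\|\Lambda^{[n_j]}-\Lambda_j\|_1\le2.$$
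In particular, $\Lambda(z)E_z^\varphi[T\wedge n_j]$ lies in $[j-2,j+2]$. Since $n_j>j^2$, the time $T$ is almost surely finite and has infinite mean. Thus $\varphi$ is null recurrent.

For $n_j\le n\le n_{j+1}$, monotonicity gives
$$\|\Lambda^{[n]}-\Lambda^{[n_j]}\|_1\le(j+3)-(j-2)=5,$$
so that $\|\Lambda^{[n]}-\Lambda_j\|_1\le7$. As $\Lambda_j(r)/j\to0$,
$$\Lambda^{[n]}(r)/\Lambda^{[n]}(1)\to0.\tag{4.1}$$

Decomposing according to the last visit to $z$, as in [3, Lemma (3.1)], yields
$$J_n(z,\varphi,u)=\frac1{\Lambda(z)}\sum_{s<n}P_z^\varphi[X_s=z]\,\Lambda^{[n-s]}(u).$$
Suppose that the ratio in (4.1) is at most $\varepsilon$ in absolute value for indices above $N$. Using the identity with $u=r$ and with $u=1$ gives $|J_n(z,\varphi,r)|\le\varepsilon n+N^2\|r\|$. This proves the claim at $z$. It follows at the other states because $z$ is reached almost surely. ∎

The next lemma uses the familiar extreme point argument of the convex analytic approach [1].

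LEMMA (4.2). *Under Assumption (2.2)(i), for every $r\in\mathcal R$:*

*(i) $\gamma(r)=\sup\{\nu_f(r)\mid f\in\mathbb F\text{ stable}\}$.*

*(ii) If $r$ is regular and $\gamma(r)$ is attained in $\mathcal I_1$, then it is attained at some $\nu_f$ with $f\in\mathbb F$.*

*Proof.* The set $\mathcal C:=\{\nu\in\mathcal I\mid|\nu|\le1\}$ is convex, and compact in the local topology. A nonzero extreme point $\nu$ has mass one. Suppose that $0<\varphi_\nu(B|x)<1$ for some $x$ and $B$. Apply (3.1) with $F=\{x\}$ and split according to whether $A_0\in B$. This writes $\nu$ as a sum of two nonproportional invariant measures, which is impossible. So the nonzero extreme points have the form $\nu_f$, and there is at least one.

For (i), assume $r\ge0$. The continuous linear functional $\nu\mapsto\nu(r1_{S_j})$ attains its maximum over $\mathcal C$ at an extreme point, so it is bounded by $\sup_f\nu_f(r)$. Let $j\to\infty$.

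For (ii), assume $\gamma(r)=0$. Then $\{\nu\in\mathcal C\mid\nu(r)=0\}$ is a face of $\mathcal C$ different from $\{0\}$. Normalizing a convergent sequence in this face and using regularity shows that the face is closed. By the Krein–Milman theorem it contains a nonzero extreme point. ∎

The last construction fixes actions on larger and larger finite sets, a device also found in [8]. The difficulty is to do so without lowering $\gamma(r)$.

LEMMA (4.3). *Let Assumption (2.2)(i) hold and let the action sets be finite. If $r$ is regular, some $f^*\in\mathbb F$ satisfies $J(x,f^*,r)\ge\gamma(r)$ for all $x$.*

*Proof.* Assume $\gamma(r)=0$. By Lemma (4.2)(ii), only the case in which this supremum is not attained needs proof. Choose stable $f_k\in\mathbb F$ such that $\nu_k:=\nu_{f_k}$ is maximizing and locally convergent, and $f_k\to f$. By regularity, the local limit is zero.

For $x\in S_j$, let $t_k^j(x)$ and $\rho_k^j(x)$ be the expected time and reward under $f_k$, starting at $x$, before the first return to $S_j$. By (3.1),
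$$\sum_{x\in S_j}\nu_k(x)t_k^j(x)=1,\qquad\sum_{x\in S_j}\nu_k(x)\rho_k^j(x)=\nu_k(r).\tag{4.2}$$
Along a subsequence, all the limits $\omega_j(x):=\lim_k\nu_k(x)t_k^j(x)$ exist. They are nonincreasing in $j$ and sum to one over $S_j$.

If some $x^*$ has $\omega_j(x^*)>0$ for all large $j$, let $\mathbb G$ consist of the stable $\psi\in\mathbb F$ with $\psi(x^*)=f(x^*)$. Otherwise let $\mathbb G$ consist of all stable $\psi\in\mathbb F$. In both cases $f_k\in\mathbb G$ for large $k$.

*Claim. Given $\psi\in\mathbb G$, a finite set $H$ and $\varepsilon>0$, some $\psi'\in\mathbb G$ agrees with $\psi$ on $H$ and has $\nu_{\psi'}(r)>-\varepsilon$.*

In the first case, add $x^*$ to $H$. There are $j$ with $S_j\supset H$ and $x\in S_j$ such that
$$\omega_j(x)>0,\quad\text{and either }x\notin H\text{ or }\psi(x)=f(x).\tag{4.3}$$
Indeed, take $x=x^*$ in the first case. In the second, $\omega_j$ vanishes on $H$ for large $j$.

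For $y\in S_j$, consider the tour from $y$ that follows $f_k$ until the first return to $S_j$ and then follows $\psi$ until the state is $y$. Call its measure $\lambda_k^y$. The second leg has mean length at most a constant $C$ independent of $k$ and $y$. Since $\lambda_k^y(r)\le0$, it follows that $\rho_k^j(y)\le C\|r\|$.

Now (4.2) and $\nu_k(S_j)\to0$ give $\liminf_k\nu_k(x)\rho_k^j(x)\ge0$. Consequently
$$\nu_k(x)\lambda_k^x(r)\to0,\qquad\nu_k(x)|\lambda_k^x|\to\omega_j(x)>0,$$
so the measures $\lambda_k^x/|\lambda_k^x|$ form a maximizing sequence. By (4.3), for large $k$ they use only the actions of $\psi$ at states of $H$. Lemma (4.2)(i), applied to the model in which $A(y)$ is reduced to $\{\psi(y)\}$ for $y\in H$, proves the claim.

Choose inductively $\psi_i\in\mathbb G$ with $\nu_{\psi_i}(r)>-1/i$, and $n_i\ge i$ with
$$J_{n_i}(x,\psi_i,r)>-n_i/i,\qquad x\in S_i.$$
By Lemma (3.1)(i), there is a finite $H_i\supset H_{i-1}\cup S_i$ such that these inequalities hold for every policy in $\mathbb F$ that agrees with $\psi_i$ on $H_i$. Use the claim to choose $\psi_{i+1}$ equal to $\psi_i$ on $H_i$. The limit $f^*$ of the $\psi_i$ satisfies all the inequalities, so $J(x,f^*,r)\ge0$. ∎

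## 5. Proof of Theorem (2.1)

By the Hahn–Banach theorem and passage to subsequences, EC is equivalent to the following: for every sequence as in Definition (2.1) and every $r\in\mathcal R$,
$$\nu(r)\le0\ \text{ for all }\nu\in\mathcal I\quad\Longrightarrow\quad\limsup_k\,(\mu_k-\mu)(r)\le0.\tag{5.1}$$

The proof passes through one more equivalent statement, which will be used again in Section 7.

(★) *$\mathcal I_1\ne\emptyset$, and every $r\in\mathcal R$ is regular and satisfies $\limsup_ng_n(r)\le\gamma(r)$.*

By Lemma (3.2), (★) implies $\lim g_n(r)=J(x,r)=\gamma(r)$.

**(a) ⇒ (★).** If $\mathcal I=\{0\}$, every local limit $\mu$ is zero, and $r=1$ violates (5.1). Thus $\mathcal I_1\ne\emptyset$.

Normalize $r$ so that $\gamma(r)=0$. Choose $\mu_k\in M_{n_k}$, $n_k\to\infty$, with $\mu_k(r)\to\limsup g_n(r)$ and with a local limit $\mu$. Since $\mu\in\mathcal I$, (5.1) gives $\limsup g_n(r)\le\mu(r)\le0$.

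Next let $\{\nu_k\}$ be maximizing, with local limit $\nu$. By Lemma (3.2)(i) there are $\mu_k\in M_{n_k}$, $n_k\to\infty$, with $\|\mu_k-\nu_k\|_1\to0$. Then (5.1) gives $\nu(r)\ge0$. The opposite inequality holds because $\nu\in\mathcal I$, so $r$ is regular.

**(★) ⇒ (c).** Let $\gamma(r)=0$, and take a maximizing sequence with local limit $\nu$. If $\nu=0$, Lemma (4.1) supplies the policy.

Otherwise, use $\varphi_\nu$ on $C:=\{x\mid\nu(x)>0\}$ and an irreducible stable policy outside $C$. The set $C$ is reached almost surely and is a union of positive recurrent classes. The restriction of $\nu$ to each class is invariant, so it gives $r$ a nonpositive integral. These integrals sum to $\nu(r)=0$, hence all vanish. The expected averages therefore tend to zero from every state.

**(c) ⇒ (b).** Suppose first that $\mathcal I=\{0\}$. By Lemma (3.1)(iii), $\sup_{\mu\in M_n}\mu(F)\to0$ for every finite $F$. Using Lemma (3.1)(i), choose alternately increasing integers $N_i$ and finite sets $F_i$ such that $\mu(F_i\setminus F_{i-1})\ge3/4$ for all $\mu\in M_{N_i}$. Let $r$ be the indicator of the union of the sets $F_i\setminus F_{i-1}$ with even $i$. Then $J_n(z,\pi,r)/n$ diverges for every $\pi$, contrary to (c).

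Thus Lemma (3.2) applies. For the policy $\varphi$ in (c),
$$\liminf_ng_n(r)\ge\lim_n\frac{J_n(z,\varphi,r)}n=J(z,r)=\limsup_ng_n(r).$$

**(b) ⇒ (a).** By Lemma (3.3), $\lim g_n=J(x,\cdot)=\gamma$ on $\mathcal R$. If (5.1) fails, there are a sequence as in Definition (2.1), a reward $r$ with $\gamma(r)\le0$, and $\delta>0$ such that $(\mu_k-\mu)(r)\ge2\delta$ for all $k$. Choose $i$ with $\|r\|\,\mu(S\setminus S_i)\le\delta$.

Let $\theta\in\Theta_i$. The function $(1-\theta)r$ vanishes at infinity, so $(\mu_k-\mu)((1-\theta)r)\to0$. Therefore
$$\gamma(\theta r)=\lim_ng_n(\theta r)\ge\limsup_k\mu_k(\theta r)\ge2\delta+\mu(\theta r)\ge\delta.\tag{5.2}$$

Let $\varphi\in\Phi$ be optimal for $\theta r$. If $\varphi$ were unstable, its average reward would be unaffected by a function vanishing at infinity, and so
$$\gamma(\theta r)=J(z,\varphi,\theta r)=J(z,\varphi,r)\le\gamma(r)\le0.$$
This is excluded by (5.2). Hence $\varphi$ has a positive recurrent class, and optimality at a state of that class shows that its invariant law attains $\gamma(\theta r)$.

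This holds for every $\theta\in\Theta_i$. Lemma (3.4) then gives $\theta\in\Theta_i$ with $\gamma(\theta r)<\delta$, contradicting (5.2).

Finally, under the additional hypotheses, (★) implies (d) by Lemma (4.3), and (d) implies (b). ∎

## 6. Proof of Theorems (2.2) and (2.3)

Assumption (2.2)(i) holds in this section. For stable $f\in\mathbb F$ and $u:S\to[0,\infty)$, formula (3.1) and the Markov property give
$$E_x^f\sum_{t<T}u(X_t)\le\frac{\nu_f(u)}{\nu_f(z)\,P_z^f[X_t=x\text{ for some }t<T]},\tag{6.1}$$
where the denominator is positive.

*Proof of Theorem (2.2).* That (a) implies (b) is Hordijk's theorem.

Assume (b). For stable $\varphi$ and $r\ge0$ one has $J(z,\varphi,r)=\nu_\varphi(r)$. This follows from Fatou's lemma if $\nu_\varphi(r)=\infty$, and otherwise from the domination $P_z^\varphi[X_t=y]\le\nu_\varphi(y)/\nu_\varphi(z)$. Hence, for $0\le r\le w$, the supremum $\gamma(r)$ equals $J(z,r)$, is finite and is attained. Lemma (3.4) with $u=w$ now yields
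$$\gamma(w1_{S\setminus S_j})\to0,\tag{6.2}$$
since a finite combination $\theta$ dominates $1_{S\setminus S_j}$ for large $j$.

An unstable policy would earn at least one from each reward $w1_{S\setminus S_j}$. By (6.2), all policies in $\Phi$ are therefore stable. Also by (6.2), $\mathcal I_1$ is tight, hence compact, so $\inf_f\nu_f(z)>0$. The probability in (6.1) is positive and lower semicontinuous on the compact space $\mathbb F$. Thus, for each $x$, the denominator in (6.1) is bounded away from zero.

Choose $j_1<j_2<\cdots$ with $\gamma(w1_{S\setminus S_{j_i}})\le2^{-i}$, and put
$$W:=w\Big(1+\sum_i1_{S\setminus S_{j_i}}\Big).$$
Then $\gamma(W)<\infty$, and $W/w$ tends to infinity. Define
$$l(x):=\sup_\pi E_x^\pi\sum_{t<T}w(X_t),\qquad L(x):=\sup_\pi E_x^\pi\sum_{t<T}W(X_t).$$
These are increasing limits of values of discounted problems with bounded rewards, which have optimal policies in $\mathbb F$. The suprema may therefore be restricted to $\mathbb F$, and they are finite by (6.1). The dynamic programming inequality gives (L1) for $(w,l)$ and for $(W,L)$.

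Given $\varepsilon>0$, choose a finite $F$ outside which $w\le\varepsilon W$. Splitting the reward inside and outside $F$ gives
$$l\le\varepsilon L+C_\varepsilon,\qquad C_\varepsilon:=\max_FL.$$
Consequently
$$\sum_{y\notin S_j}p(y|x,a)l(y)\le\varepsilon L(x)+C_\varepsilon\,p(S\setminus S_j|x,a).$$
The series in (L1) thus converges uniformly in $a$, which proves (L2). Likewise,
$$E_x^f[l(X_n);T>n]\le\varepsilon L(x)+C_\varepsilon P_x^f[T>n],$$
which proves (L3).

If the sublevel sets of $w$ are finite, an unstable $\varphi$ has $J(z,\varphi,w)=\infty$. Finiteness of $J(z,w)$ then makes stability automatic. ∎

*Proof of Theorem (2.3).* By Lemma (3.3), $\lim g_n=J(x,\cdot)=\gamma$. Let $U_\varepsilon$ be the set of $r\in\mathcal R$ for which there are $\delta>0$ and a finite $F$ such that
$$\nu\in\mathcal I_1,\quad\nu(r)>\gamma(r)-\delta\quad\Longrightarrow\quad\nu(F)>1-\varepsilon.$$
This set is open. To see that it is dense, fix $r$ and $\eta>0$, and choose a finite $F$ with $\gamma(r+\eta1_F)>\gamma(r)+\eta-\eta\varepsilon/2$. Then $r+\eta1_F\in U_\varepsilon$, with $\delta=\eta\varepsilon/2$.

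By Baire's theorem, $\bigcap_iU_{1/i}$ is a dense $G_\delta$. Fix $r$ in it. Maximizing sequences for $r$ are tight, so their local limits lie in $\mathcal I_1$ and attain $g$. Lemma (4.2)(ii) gives a stable optimal $f\in\mathbb F$.

(i) Averaging (2.1), as in [3], gives
$$D_n(x)+Q_n(x)\ge r(x,a)+\sum_yp(y|x,a)Q_n(y),\tag{6.3}$$
where $D_n:=(V_{n+1}-V_1)/n$ is uniformly bounded and tends to $g$ pointwise. Let $e_n(x)\ge0$ be the difference between the two sides at $a=f(x)$. Each $Q_n$ is bounded, so integration gives $\nu_f(e_n)=\nu_f(D_n)-g\to0$. Hence $\xi_n:=e_n+g-D_n$ satisfies $\nu_f(|\xi_n|)\to0$.

Since $Q_n(z)=0$ and $E_x^fT<\infty$, optional stopping yields
$$Q_n(x)=h(x)+E_x^f\sum_{t<T}\xi_n(X_t).$$
The last term tends to zero by (6.1).

(ii) The sums in (6.3) are now finite and $e_n(x)\to0$, so passage to the limit gives (2.2). For the same reason, a limit point $f'$ of $\{f_n\}$ attains the maximum in (2.2).

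Let $\psi_j$ equal $f'$ on $S_j$ and $f$ elsewhere. Its return time $T_j$ to $S_j$ has finite mean, so $\psi_j$ is stable. Use (2.2) for the first step and the definition of $h$ afterwards. Since $z\in S_j$ and $h(z)=0$, this gives
$$h(x)=E_x^{\psi_j}\Big[\sum_{t<T_j}\big(r(X_t,A_t)-g\big)+h(X_{T_j})\Big],\qquad x\in S_j.$$
Sum against the restriction of $\nu_{\psi_j}$ to $S_j$, which is invariant for the chain observed on $S_j$. By (3.1), $\nu_{\psi_j}(r)=g$. A local limit of these measures lies in $\mathcal I_1$, attains $g$ and uses only the actions of $f'$. Thus $f'$ is optimal. ∎

## 7. Verification of the escape condition

The first criterion involves only minimal travel times, and it allows transient policies.

PROPOSITION (7.1). *Under Assumptions (2.1) and (2.2)(ii), EC holds if*

*(i) $\sup_\pi E_z^\pi[m(X_n,z)]/n\to0$, and*

*(ii) for each $x$, the variables $m(z,X_n)/n$ are uniformly integrable under $P_x^\pi$, uniformly in $n\ge1$ and $\pi$.*

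*Proof.* It suffices to verify (★). Let $\gamma(r)=0$. Following $\pi$ for $n$ steps and then returning to $z$ in nearly minimal mean time is a tour, for large $n$. Hence
$$J_n(z,\pi,r)\le\|r\|\big(1+E_z^\pi m(X_n,z)\big),$$
and (i) gives $\limsup g_n(r)\le0$.

Let $\{\nu_k\}$ be maximizing, with local limit $\nu\ne0$. By Lemma (3.2)(i), assume that the corresponding policies $\varphi_k$ are irreducible. Fix $x$ with $\nu(x)>0$. Under $\varphi_k$, a cycle from $x$ to $x$ has mean reward $\rho_k=\nu_k(r)/\nu_k(x)\le0$, and $\rho_k\to0$. By Wald's identity, the cycles begun before time $n$ have expected total reward at least $n\rho_k$.

The expected reward under $\varphi_k$ from $y$ until $x$ is reached is at most $\|r\|m(x,y)$, because a preceding passage from $x$ to $y$ completes a tour. Therefore
$$J_n(x,\varphi_k,r)\ge n\rho_k-\|r\|\big(m(x,z)+E_x^{\varphi_k}m(z,X_n)\big).$$
Put $\varphi:=\varphi_\nu$ and let $k\to\infty$. By Lemma (3.1)(ii) and hypothesis (ii),
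$$J_n(x,\varphi,r)\ge-\|r\|\big(m(x,z)+E_x^\varphi m(z,X_n)\big).$$
The laws of $X_n$ under $P_x^\varphi$ are dominated by $\nu(\cdot)/\nu(x)$. Thus $m(z,X_n)/n\to0$ in probability, and in mean by (ii). It follows that $\liminf J_n(x,\varphi,r)/n\ge0$. Since $\sum_x\nu(x)J_n(x,\varphi,r)=n\,\nu(r)$, Fatou's lemma gives $\nu(r)\ge0$. Hence $r$ is regular. ∎

EXAMPLE (7.1). Consider a clearing or replacement system on $\mathbb N^d$ satisfying Assumption (2.1), with $z=0$. Suppose that the total content $|x|$ increases by a bounded amount at each step, that $m(0,x)\le C|x|$, and that at each state some action empties the system with probability at least $c>0$. Then $m(x,0)\le1/c$, and $m(0,X_n)/n$ is bounded for each initial state. By Proposition (7.1), every continuous bounded reward has an optimal randomized stationary policy, although the policies that never clear the system may be transient.

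For a single queue, EC has an explicit equivalent. Write $d(x,a):=p(x+1|x,a)-p(x-1|x,a)$ for the drift.

PROPOSITION (7.2). *Let $S=\{0,1,2,\dots\}$ and $z=0$, let Assumption (2.1) hold, and suppose that each transition changes the state by at most one. Suppose also that, for some $c>0$, $p(x+1|x,a)\ge c$ on $\mathbb K$, $p(x-1|x,a)>0$ for $x\ge1$, and some $f\in\mathbb F$ has $d(x,f(x))\le-c$ for all $x\ge1$. Then EC holds if and only if*
$$\sup_\pi E_0^\pi[X_n]/n\to0.\tag{7.1}$$

*Proof.* Assumption (2.2)(i) holds. By Foster's criterion, $f$ is stable and $m(x,0)\le x/c$. A finite measure $\nu$ is invariant exactly when, for each $x$, its upward flow
$$u(x):=\int_{\{x\}\times A(x)}p(x+1|x,a)\,d\nu$$
equals its downward flow at $x+1$. Thus $\gamma(d)=0$. The quotient in (7.1) is $g_n(d)$, so EC implies (7.1).

Conversely, (7.1) gives hypothesis (i) of Proposition (7.1), and hence $\limsup g_n\le\gamma$. It remains to prove regularity. Let $\gamma(r)=0$, and let $\{\nu_k\}$ be maximizing with local limit $\nu\ne0$. Denote the upward flows by $u_k$ and $u$, and note that $u>0$ everywhere.

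Fix $j$ and $k$. At a state $x$, let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the downward and upward flows of $\nu_j$ and of $\nu_k$. Their componentwise minimum equals $s(\alpha,\beta)+t(\alpha',\beta')$ for some $s,t\in[0,1]$. This is clear if the pairs are comparable. If, say, $\alpha>\alpha'$ and $\beta<\beta'$, take
$$s=\frac{\alpha'(\beta'-\beta)}{\alpha\beta'-\alpha'\beta},\qquad t=\frac{\beta(\alpha-\alpha')}{\alpha\beta'-\alpha'\beta}.$$
Define $\lambda_{jk}$ at each state as the corresponding combination $s\nu_j+t\nu_k$. It is invariant, with upward flow $u_j\wedge u_k$. The measure $\nu_j+\nu_k-\lambda_{jk}$ is nonnegative and invariant, so
$$\lambda_{jk}(r)\ge\nu_j(r)+\nu_k(r).\tag{7.2}$$

By dominated convergence, choose $k(j)\ge j$ with
$$\sum_x(u_j\wedge u_{k(j)})(x)\le\sum_xu(x)+1/j.$$
By Scheffé's lemma, $u_j\wedge u_{k(j)}\to u$ in $\ell^1$. State masses are at most $1/c$ times the upward flows, so the measures $\lambda_{j,k(j)}$ are tight. At each state $s+t\to1$, because $u(x)>0$, so these measures also converge locally to $\nu$. Now (7.2) gives $\nu(r)\ge0$. ∎

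For instance, if all drifts at positive states are nonpositive, then $E_0^\pi X_n^2\le n$ and (7.1) holds. If zero drift is available at every positive state, there is a null recurrent policy and LFC fails. Even so, with finitely many service rates, every bounded reward has an optimal deterministic stationary policy.

EXAMPLE (7.2). This example shows that convergence of $g_n$ alone does not imply EC, and that randomization may be needed when an action set is infinite. It is in the spirit of [9].

Let $S=\{0,1,2,\dots\}$ and $z=0$. Given $c_k>0$, put $\tau_k:=2^k(1+c_k)$. At $y\ge1$ there is one action, which leads to $0$ with probability $1/\tau_y$ and otherwise leaves the state unchanged. The set $A(0)=\{1,2,\dots,\infty\}$ is the one-point compactification of the positive integers. Action $k$ leads to $y\ge1$ with probability $(2^{-y}+c_y1_{\{y=k\}})/\tau_y$, and otherwise the state remains $0$. Assumptions (2.1) and (2.2)(i) hold. The mean return time under action $k$ is $2+c_k$, where $c_\infty:=0$.

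Suppose that $\gamma(r)=0$, and put $\beta:=\sum_{y\ge1}2^{-y}r(y)$. Then $r(0,k)+\beta+c_kr(k)\le0$ for finite $k$, and $r(0,\infty)+\beta\le0$. A cycle begun with action $k$ and truncated after $N+1$ steps has mean reward
$$r(0,k)+\sum_{y\ge1}2^{-y}q_yr(y)+q_kc_kr(k),\qquad q_y:=1-(1-1/\tau_y)^N,$$
where the last term is absent for $k=\infty$. This is at most
$$\|r\|\sum_{y\ge1}2^{-y}(1-q_y)+\sup_{k<\infty}(1-q_k)\,|r(0,k)-r(0,\infty)|,$$
which tends to zero as $N\to\infty$. Summing over the visits to $0$ gives $\limsup g_n(r)\le0$. Thus $g_n\to\gamma$ on $\mathcal R$ for every choice of $\{c_k\}$.

If $c_k\equiv1$, take $r(0,\cdot)=0$ and $r(y)=1-2^{-y}$. The optimal average reward is $(\beta+1)/3$, and no policy in $\Phi$ attains it. So EC fails.

If $c_k=k$, the invariant laws of the actions $k$ converge locally to zero. By Lemmas (4.2)(i) and (4.1), every reward has an optimal policy in $\Phi$, so EC holds. However, the indicator of $S\setminus\{0\}$ has optimal average reward one, which no policy in $\mathbb F$ attains.

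## 8. Concluding remarks

A maximizing sequence of invariant measures may keep all its mass, lose all of it, or lose part of it. This is the trichotomy familiar from concentration-compactness arguments [10]. LFC permits only the first possibility. By Lemma (4.1), the second also leads to a stationary policy attaining $\gamma(r)$. Attainment can fail only through a partial loss in which the escaping mass earns more than the mass that remains, and EC rules this out.

The results have three limits. First, the convergence requirements in Theorem (2.1) cannot be dropped: an uncontrolled irreducible null recurrent chain trivially has an optimal policy, yet violates EC. Bare existence of optimal policies in $\mathbb F$ for all bounded rewards is characterized here only in special classes, for example by LFC when every $f\in\mathbb F$ is irreducible and positive recurrent. Second, models satisfying neither form of Assumption (2.2) are not treated. Third, Theorem (2.3) concerns generic rewards, and convergence of $Q_n$ for every bounded reward under EC is not asserted.
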